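# Swap Regret in Online Monotone Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract**

Online monotone optimization replaces convex losses with path integrals of monotone maps, and it inherits the regret bounds of online convex optimization against a fixed strategy. This paper shows that the inheritance fails for swap regret. On the simplex with $d$ actions, convex losses allow any fixed average swap regret $\epsilon$ after $\mathrm{polylog}(d)$ rounds. We prove that monotone maps require $\exp(d^{1-O(\epsilon)})$ rounds, which is close to the cost of discretizing the simplex. For arbitrarily large teams of agents with $d$ actions each, we show that $\exp(d^{\tilde\Theta(1/\epsilon)})$ rounds are necessary and sufficient. We also give a reduction from swap regret to ordinary regret that works for monotone maps on every domain. At fixed accuracy its overhead is doubly exponential, and our lower bound shows that this is unavoidable. For convex losses the overhead is polynomial.

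## 0.1 Introduction

Gemp and Mahadevan [1] introduced online monotone optimization (OMO) to compare a team of learners with the best team in hindsight. The regret for playing $x$ rather than $u$ is the integral of a monotone map along the segment from $u$ to $x$. Against a fixed $u$, they showed that mirror descent has the same guarantee as in online convex optimization (OCO). They took this as evidence that the natural limit of simple no-regret learning is monotonicity rather than convexity. Later work developed the framework for games and for other update rules [2, 3].

OCO also admits a much stronger guarantee. *Swap regret* [4] lets the comparator replace each strategy that was played by a different one. Dagan et al. [5] and Peng and Rubinstein [6] showed that it can be controlled on very large strategy sets. If ordinary average regret $\epsilon$ is achievable in $M$ rounds, then average swap regret $O(\epsilon)$ is achievable in $M^{O(1/\epsilon)}$ rounds [5]. The lower bounds in [5, 6, 7] are exponential in a power of $1/\epsilon$, but at fixed accuracy the overhead stays polynomial. Even calibration on the simplex takes only $\mathrm{poly}(d)$ rounds at fixed accuracy [8, 9]. We ask whether the guarantee of [1] can be strengthened in the same way.

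We prove a lower bound and a nearly matching upper bound. The table gives the number of rounds needed for a small average regret $\epsilon$. Its last column is new, and $\tilde\Theta$ hides one factor of $\log(1/\epsilon)$.

| Domain | Ordinary regret | Swap regret in OCO | Swap regret in OMO |
|---|---|---|---|
| Simplex, $d$ large | $O(\epsilon^{-2}\log d)$ | $(\epsilon^{-1}\log d)^{O(1/\epsilon)}$ | between $\exp(d^{1-O(\epsilon)})$ and $\epsilon^{-O(d)}$ |
| Teams of any size, $d$ actions each | $O(\epsilon^{-2}\log d)$ | $(\epsilon^{-1}\log d)^{O(1/\epsilon)}$ | $\exp(d^{\tilde\Theta(1/\epsilon)})$ |
| Any domain, $\epsilon$ fixed | $M$ | $\mathrm{poly}(M)$ | $\exp\exp(\Theta(M))$ in the worst case |

In the last row the swap regret achieved is $O(\epsilon)$ for OCO and $O(\epsilon\log(1/\epsilon))$ for OMO.

Several tools are borrowed. Arranging the rounds in a tree comes from [5, 6], and compressing a hard instance with random sign vectors comes from [7]. Bounding triangular systems with the Hilbert matrix goes back to Kwapień and Pełczyński [10], and harmonic weights appear in recent work on calibration [11]. Binary search over thresholds is a classical argument in online learning [12]. The new ingredients are the monotone family in Section 2 and Lemma 1, which replaces the telescoping of optimal losses when there is no loss function.

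Section 1 gives definitions and two classical facts. Section 2 proves the lower bounds, Section 3 derives the algorithm, and Section 4 lists what remains open.

# 1 Technical Background

A *domain* is a pair $(\mathcal X,\mathcal Z)$ of compact convex subsets of a Euclidean space, with $\mathcal Z=-\mathcal Z$ and $|\langle z,x\rangle|\le 1$ for all $z\in\mathcal Z$ and $x\in\mathcal X$. Write $\Delta_d$ for the simplex on $d$ actions. The *team domain* with $N$ agents is
$$\mathcal X=\Delta_d^N,\qquad \mathcal Z=[-1/N,1/N]^{N\times d}.$$
The scaling measures regret per agent, and $N=1$ gives the simplex. If every agent runs multiplicative weights, the team's regret on $m$ linear losses from $\mathcal Z$ is at most $\sqrt{2m\ln d}$.

A set $S$ of pairs is *monotone* if $\langle z-z',y-y'\rangle\ge0$ for all $(y,z),(y',z')\in S$. A map is monotone if its graph is. As in the regret bound of [1], we assume only that the maps are monotone and bounded. As in [5], the learner may play distributions.

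**Algorithm 1** OMO with Mixed Strategies

> input: a domain $(\mathcal X,\mathcal Z)$
> **for** $t=1,\dots,T$ **do**
> &emsp;choose a finitely supported distribution $p_t$ on $\mathcal X$
> &emsp;observe an entire monotone map $F_t:\mathcal X\to\mathcal Z$
> **end for**

The learner may randomize, so our lower bounds also cover learners that sample a single strategy. We define swap regret with the path integral of [1], together with a weaker variant:
$$\mathrm{swap}_T=\sup_{\pi:\mathcal X\to\mathcal X}\ \sum_{t=1}^T \mathbb E_{x\sim p_t}\int_{y:\pi(x)\to x}\langle F_t,dy\rangle,$$
$$\mathrm{swap}^-_T=\sup_{\pi:\mathcal X\to\mathcal X}\ \sum_{t=1}^T \mathbb E_{x\sim p_t}\langle F_t(\pi(x)),x-\pi(x)\rangle .$$
Both are nonnegative. When $F_t$ is a subgradient map of $f_t$, the integral equals $f_t(x)-f_t(\pi(x))$, and $\mathrm{swap}_T$ is the usual swap regret. For $0<\epsilon\le 2$,
$$\mathrm{swap}^-_T\le \mathrm{swap}_T,\qquad\quad \mathrm{swap}^-_T\le\epsilon T\ \Longrightarrow\ \mathrm{swap}_T\le\epsilon\big(1+\ln(2/\epsilon)\big)T. \tag{1}$$
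The first inequality is monotonicity along the segment. For the second, apply the hypothesis to the swap function $x\mapsto x+\tau(\pi(x)-x)$. This bounds the total integrand at position $\tau$ by $\min\{2,\epsilon/\tau\}T$, and we integrate over $\tau\in[0,1]$.

**Fact 1** (Debrunner and Flor [13]). *Let $C\subset\mathbb R^k$ be nonempty, compact and convex, and let $S\subset\mathbb R^k\times C$ be monotone. For every $y\in\mathbb R^k$ there is $z\in C$ such that $S\cup\{(y,z)\}$ is monotone.*

We use two consequences. First, enlarge $S$ to a maximal monotone subset of $\mathbb R^k\times C$. This set is closed and has nonempty convex fibers. Selecting the point of least norm in each fiber gives a Borel monotone map $\gamma:\mathbb R^k\to C$ with
$$\langle\gamma(y)-z',y-y'\rangle\ge0\quad\text{for all }y\text{ and all }(y',z')\in S. \tag{2}$$
Second, exchange the two factors and take $y=0$. This shows that every monotone $F$ on $\mathcal X$ has a *weak solution*, a point $x\in\mathcal X$ with $\langle F(u),x-u\rangle\le0$ for all $u\in\mathcal X$.

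**Fact 2** (M. Riesz's inequality, with the constant from [14]). *For $\beta\ge2$, $\beta'=\beta/(\beta-1)$ and finite real sequences $a,b$,*
$$\sum_{i\ne j}\frac{a_ib_j}{j-i}\le\pi\cot\Big(\frac{\pi}{2\beta}\Big)\|a\|_\beta\|b\|_{\beta'}\le2\beta\,\|a\|_\beta\|b\|_{\beta'}.$$

# 2 New Lower Bounds

**Theorem 1.** *Let $d\ge4$, $q=\lfloor d/2\rfloor$ and $n\ge1$. There is a team size $N=O(n^5q^{n+1})$ with the following property. For every $T<2^{q^n}$ and every learner, some fixed sequence of monotone maps forces*
$$\mathbb E\,\mathrm{swap}_T\ \ge\ \mathbb E\,\mathrm{swap}^-_T\ \ge\ \frac{T}{384(n+1)} .$$
*In particular, for all sufficiently small $\epsilon$, average swap regret $\epsilon$ requires $\exp(d^{\Omega(1/\epsilon)})$ rounds.*

*Proof.* We first work in a large auxiliary space whose coordinates are revealed over time. We then encode these coordinates in the team's strategies.

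**Step 1: a monotone family.** Let $D=q^n$. Identify the integers $0\le t<2^D$ with $D$-bit strings, most significant bit first. Write $t|\ell$ for the prefix of length $\ell$, write $v\preceq t$ if $v$ is a prefix of $t$, and write $v0$ for $v$ followed by a zero.

For $0\le k<D$ and $0\le j\le n$, let $k_j=q^j\lfloor k/q^j\rfloor$. For $j<n$ let
$$E_j(k)=\{\ell:\ q^j\text{ divides }\ell,\ \ k<\ell<k_{j+1}+q^{j+1}\}.$$
The elements of $E_j(k)$ have distinct $j$-th digits in base $q$. If $k<k'<D$, then $k'_j\in E_j(k)$, where $j$ is the most significant digit at which $k$ and $k'$ differ.

Take orthonormal vectors $e_{j,v}$, indexed by $0\le j\le n$ and strings $v$ with $|v|\le D$. For a string $v$ of length $k<D$, define
$$U_v=e_{n,v0}+\sum_{j<n}e_{j,\,v|k_j},\qquad
h_t(v)=\begin{cases}-e_{n,v0}-2\displaystyle\sum_{j<n}\sum_{\ell\in E_j(k)}e_{j,\,t|\ell}&\text{if }v\preceq t,\\[2mm] +e_{n,v0}&\text{otherwise.}\end{cases}$$
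Then $\langle h_t(v),U_v\rangle$ equals $-1$ if $v\preceq t$ and $+1$ otherwise. For $v'\ne v$ we have $\langle h_t(v),U_{v'}\rangle\le0$. If in addition $v\preceq v'\preceq t$, the property of $E_j$ gives $\langle h_t(v),U_{v'}\rangle\le-2$. It follows that
$$\langle h_t(v)-h_t(v'),\,U_v-U_{v'}\rangle\ge0\quad\text{for all }v,v'. \tag{3}$$
Indeed, the two diagonal terms have a negative sum only when both strings are prefixes of $t$. That sum is then $-2$, and one cross term contributes at least $2$.

Now make two copies of each coordinate $(j,v)$, an *opening* copy and a *closing* copy. Let $\mathcal C$ be the resulting set of coordinates. Write vectors as $g=(g^{\rm op},g^{\rm cl})$, and put $u_v=(U_v,U_v)$.

The integers with prefix $v$ form an interval $[v]$. The set $K_t\subset\mathcal C$ of coordinates *revealed by round $t$* consists of

- the opening copies of all $(j,v)$ with $\min[v]\le t$, and
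- the closing copies of all $(j,v)$ with $\max[v]<t$.

Partition $\mathcal C$ into $G=2(n+1)$ *groups*, according to $j$ and the copy. Partition each group into $q$ *bins*, placing $(j,v)$ in bin number $\lfloor |v|/q^j\rfloor \bmod q$. Each $u_v$ has exactly one nonzero coordinate in each group.

Let $C_t$ be the set of vectors supported on $K_t$ whose $\ell_1$ norm on every bin is at most $6$. The inner product $\langle g,u_{v'}\rangle$ depends on $g$ only through $g^{\rm op}+g^{\rm cl}$. By (3), the set
$$S_t=\{(u_v,g):\ |v|<D,\ \ g\in C_t,\ \ g^{\rm op}+g^{\rm cl}=h_t(v)\}$$
is therefore monotone.

**Step 2: a comparator for every weighting of the future.** We claim the following. For every $0\le s<T$ and every probability vector $w$ on $\{s+1,\dots,T\}$, there are a string $v$ and vectors $g_t$ with $(u_v,g_t)\in S_t$ for $s<t\le T$, such that $\bar g=\sum_t w_tg_t$ satisfies
$$\bar g=0\ \text{ on }K_s,\qquad\langle\bar g,u_v\rangle\le-\tfrac13 . \tag{4}$$

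Let $\alpha_\ell$ be the weight of the rounds $t$ with $t|\ell=s|\ell$. This sequence is nonincreasing, with $\alpha_0=1$ and $\alpha_D=0$. Choose $k$ with $\alpha_k\ge\frac23>\alpha_{k+1}$, and put $v=s|k$. Some $t>s$ first differs from $s$ at bit $k+1$, so $s|(k+1)=v0$.

Let $\bar h=\sum_t w_th_t(v)$. Its restriction to the coordinates whose string is a prefix of $s$ is
$$b=-(2\alpha_k-1)\,e_{n,v0}-2\sum_{j<n}\sum_{\ell\in E_j(k)}\alpha_\ell\, e_{j,\,s|\ell}.$$
We move this part to the closing copies by setting
$$\lambda_t=\frac{\mathbf 1\{v0\not\preceq t\}}{1-\alpha_{k+1}},\qquad g_t=\big(h_t(v)-\lambda_tb,\ \lambda_tb\big).$$
Here $0\le\lambda_t\le3$ and $\sum_tw_t\lambda_t=1$.

We check that $g_t\in C_t$. On each bin, $h_t(v)$ has norm at most $2$ and $b$ has norm at most $4/3$, so $g_t$ has norm at most $6$. Its opening coordinates carry prefixes of $s$ or of $t$, and these lie in $K_t$. Its closing coordinates carry extensions of $v0$. They are used only when $t>\max[v0]$, so they also lie in $K_t$.

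The average is $\bar g=(\bar h-b,\ b)$. Every string in $\bar h-b$ is a prefix of some $t>s$ but not of $s$, so its interval starts after $s$. Every string in $b$ is a prefix of $s$, so its closing copy is not in $K_s$. Finally, $\langle\bar g,u_v\rangle=1-2\alpha_k\le-\frac13$. This proves (4).

**Step 3: encoding.** Assign $r$ agents to each group, so that $N=Gr$. Appendix 5.1 fixes $r=O(G^4qD)$. Name $2q$ of each agent's actions $(l,+)$ and $(l,-)$, for $0\le l<q$.

For each $c\in\mathcal C$ and each agent $i$ assigned to its group, draw an independent uniform sign $\xi_{c,i}$. If $c$ lies in bin $l$, let $\phi_c\in\mathbb R^{N\times d}$ have the entry $\pm\xi_{c,i}$ at action $(l,\pm)$ of each such agent $i$, and zeros elsewhere. Define
$$\rho_c(x)=\frac{\langle\phi_c,x\rangle}{r},\qquad\Phi g=\frac1{6N}\sum_cg_c\phi_c,\qquad\text{so that}\quad\langle\Phi g,x\rangle=\frac{\langle g,\rho(x)\rangle}{6G}.$$
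The bound on each bin gives $\Phi C_t\subset\mathcal Z$.

Apply (2) in $\mathbb R^{K_t}$ to $S_t$, discarding the other coordinates of each $u_v$. This gives a monotone map $\gamma_t$ with values in $C_t$ that reads only the coordinates in $K_t$. The adversary plays
$$F_t(x)=\Phi\,\gamma_t(\rho(x)).$$
This map is monotone on all of $\mathbb R^{N\times d}$ and takes values in $\mathcal Z$. It depends only on the signs of the coordinates in $K_t$. Hence $p_t$ is independent of the signs outside $K_{t-1}$.

We encode $u_v$ as a pure profile $\hat u_v\in\mathcal X$. In each group, let $c$ be the nonzero coordinate of $u_v$, let $l$ be its bin, and let each agent $i$ play $(l,\xi_{c,i})$.

Put $\delta=1/(240G)$. Call the signs *good* if $|\frac1r\sum_i\xi_{c,i}\xi_{c',i}|\le\delta$ for all distinct $c,c'$ in a common bin. For good signs, $\rho(\hat u_v)-u_v$ is supported on one bin per group, and its entries are at most $\delta$ in absolute value. So every $g$ with norm at most $6$ on each bin satisfies
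$$|\langle g,\rho(\hat u_v)-u_v\rangle|\le6G\delta. \tag{5}$$

Let $(u_v,g)\in S_t$, let $x$ be arbitrary, and let $y=(x+\hat u_v)/2$. By (2), $\langle\gamma_t(\rho(y))-g,\ \rho(y)-u_v\rangle\ge0$. Two applications of (5) give $\langle F_t(y)-\Phi g,\ y-\hat u_v\rangle\ge-2\delta$. Since $y-\hat u_v=x-y$, this says
$$\langle F_t(y),x-y\rangle\ \ge\ \tfrac12\langle\Phi g,x-\hat u_v\rangle-2\delta. \tag{6}$$

**Step 4: the swap function.** Measure the correlation of a strategy with the unrevealed signs by
$$\Lambda_s(x)=\sum_{\text{bins }A}\ \max_{c\in A\setminus K_s}|\rho_c(x)|,$$
where an empty maximum is zero. This quantity is nonincreasing in $s$. Call $x$ *lucky at round $t$* if $\Lambda_{t-1}(x)>1/72$. Let $L=\sum_tp_t\{x:x\text{ is lucky at round }t\}$ and $\epsilon_0=1/(96G)$. Appendix 5.1 shows that
$$\Pr(\text{the signs are good})\ge\tfrac34,\qquad\mathbb EL\le\epsilon_0T/20. \tag{7}$$

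Fix a run with good signs and a strategy $x$. If $x$ receives no probability at the rounds where it is not lucky, set $\pi(x)=x$. Otherwise let $s+1$ be the first round at which $x$ is not lucky, and let $w_t$ be proportional to $p_t(x)$ for $t>s$. Take $v$ and $g_t$ from Step 2, and set $\pi(x)=(x+\hat u_v)/2$. By (4) and (5),
$$\langle\Phi\bar g,x-\hat u_v\rangle\ \ge\ \frac1{6G}\Big(\frac13-6\Lambda_s(x)\Big)-\delta\ \ge\ \frac1{24G}-\delta. \tag{8}$$
Averaging (6) with the weights $w$ gives
$$\sum_{t>s}w_t\langle F_t(\pi(x)),x-\pi(x)\rangle\ \ge\ \frac1{48G}-\frac52\delta\ =\ \epsilon_0.$$

Each unit of lucky probability contributes at least $-2$. For good signs we therefore have $\mathrm{swap}^-_T\ge\epsilon_0(T-L)-2L\ge\epsilon_0T-3L$. Since $\mathrm{swap}^-_T$ is always nonnegative, (7) yields $\mathbb E\,\mathrm{swap}_T^-\ge\epsilon_0T/2=T/(384(n+1))$. Some fixed choice of signs attains at least this average. □

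The team's strategy set fits inside one larger simplex. A learner on that simplex could correlate with unrevealed signs by concentrating on a few coordinates. A convex penalty removes this advantage.

**Theorem 2.** *For every $n\ge1$ there is $c_n>0$ such that the following holds on the simplex $\Delta_d$ for all sufficiently large $d$. For every $T\le\exp(c_nd^{\,n/(n+2)})$ and every learner, some fixed sequence of monotone maps forces*
$$\mathbb E\,\mathrm{swap}_T\ge\frac{T}{768(n+1)} .$$

*Proof.* Use the construction above with $2q$ actions per agent, taking $q$ as large as possible subject to $2qN\le d$. Then $q^n=\Omega_n(d^{\,n/(n+2)})$. Rescale the simplex domain to $(N\Delta_d,[-1/N,1/N]^d)$. After padding with zeros, it contains the team's strategy set $\mathcal X$.

Let $\psi(x)=\frac1N\min_{x'\in\mathcal X}\|x-x'\|_1$, and let $\Pi x$ be the minimizer of least Euclidean norm. Let $\psi'$ be a selection of subgradients of $\psi$. The adversary plays $\frac12(F_t+\psi')$, which is monotone and has entries in $[-1/N,1/N]$.

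Repeat Step 4, calling $x$ lucky when $\Pi x$ is lucky. For $y=(x+\hat u_v)/2$, convexity gives $\psi(y)\le\psi(x)/2$. Also $|\langle\Phi g_t,x-\Pi x\rangle|\le\psi(x)$. By (6),
$$\int_{y\to x}\langle F_t+\psi',\cdot\,\rangle\ \ge\ \langle F_t(y),x-y\rangle+\tfrac12\psi(x)\ \ge\ \tfrac12\langle\Phi g_t,\Pi x-\hat u_v\rangle-2\delta .$$
Now apply (8) to $\Pi x$. Each unit of lucky probability contributes at least $-4$ to these integrals, so $2\,\mathrm{swap}_T\ge\epsilon_0T-5L$ for good signs. By (7), $\mathbb E\,\mathrm{swap}_T\ge\epsilon_0T/4$. □

## 2.1 Discussion of the Gap Between OCO and OMO

Taking $n$ of order $1/\epsilon$ in Theorem 2 gives the bound $\exp(d^{1-O(\epsilon)})$. Appendix 5.2 shows that discretization needs only $\epsilon^{-O(d)}$ rounds. The exponent of $d$ is therefore correct up to $O(\epsilon)$.

The construction depends on the maps being non-conservative. If $v$ is a proper prefix of $v'$ and $v'\preceq t$, then $\langle h_t(v'),U_v-U_{v'}\rangle=1$. A convex function with these subgradients would drop by at least one at each successive prefix of $t$, so its range would be at least $D-1$. Monotonicity constrains only pairs of points. It allows every longer prefix to beat every shorter one by the same margin.

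# 3 Derivation of No-Swap-Regret Algorithms

The analysis in [1] bounds the path integral by $\langle F_t(x),x-u\rangle$. That bound is too weak for swap regret. On $[-1,1]$, let $F(x)=1$ for $x\ge0$ and $F(x)=-1$ otherwise. Every $x$ then has $\max_u\langle F(x),x-u\rangle\ge1$. We instead run the tree schedule of [5, 6] on gap functions.

Let $T=m^D$. Split the rounds recursively into $m$ equal intervals, which gives a tree of *blocks* of depth $D$. For a block $B$, let $F_B$ be the average of its maps, and let
$$\Gamma_B(x)=\sup_{u\in\mathcal X}\langle F_B(u),x-u\rangle$$
be the dual gap function of $F_B$. It is convex, takes values in $[0,2]$ on $\mathcal X$, and has a subgradient in $\mathcal Z$ at every point.

**Algorithm 2** Tree of Gap Minimizers

> input: $m$, $D$, and a deterministic learner $\mathcal A$ with regret at most $\epsilon_mm$ on $m$ linear losses from $\mathcal Z$
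> give each non-leaf block its own copy of $\mathcal A$
> **for** $t=1,\dots,m^D$ **do**
> &emsp;for each non-root block $B$ starting at $t$, obtain $x_B$ from its parent's copy
> &emsp;play uniformly over the points $x_B$ of the $D$ non-root blocks containing $t$
> &emsp;for each non-root block $B$ ending at $t$, pass a subgradient of $\Gamma_B$ at $x_B$ to its parent's copy
> **end for**

Fix any sequence of maps. Let $t$ be a uniformly random round, let $B_i$ be its block at depth $i$, and let $\mathbb E_i$ denote expectation given $B_i$. Define
$$\eta_i=\mathbb E\ \min_{x\in\mathcal X}\ \mathbb E_{i-1}\Gamma_{B_i}(x)\in[0,2].$$
This measures how well one point can solve all the children of a block. Whatever the swap function, block $B$ contributes at most $|B|\,\Gamma_B(x_B)/D$ to $\mathrm{swap}^-_T$. The guarantee of $\mathcal A$ then gives
$$\frac{\mathrm{swap}^-_T}{T}\ \le\ \frac1D\sum_{i=1}^D\mathbb E\,\Gamma_{B_i}(x_{B_i})\ \le\ \epsilon_m+\frac1D\sum_{i=1}^D\eta_i. \tag{9}$$

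For convex losses one uses $f_B-\min f_B$ in place of $\Gamma_B$, and the last sum telescopes. For monotone maps we show that large values of $\eta_i$ force a triangular pattern of correlations.

**Lemma 1.** *Let $\delta>0$, and let $w_{ij}\ge0$ for $1\le i<j\le D$. There are random vectors $a_i\in2\mathcal Z$ and $y_j\in\mathcal X$, all functions of $t$, such that for every $i$,*
$$\mathbb E\langle a_i,y_j\rangle=0\ \text{ for }j<i,\qquad\quad\sum_{j>i}w_{ij}\,\mathbb E\langle a_i,y_j\rangle\ \ge\ (\eta_i-\delta)\sum_{j>i}w_{ij}.$$

*Proof.* Fix a weak solution of $F_B$ for every block $B$, and let $y_j$ be the one for $B_j$. Fix $i$. If all its weights vanish, take $a_i=0$. Otherwise scale them to sum to one, and put
$$x=\sum_{j>i}w_{ij}\,\mathbb E_{i-1}y_j .$$
Choose $u\in\mathcal X$, as a function of $B_i$, with $\langle F_{B_i}(u),x-u\rangle\ge\Gamma_{B_i}(x)-\delta$. Since $x$ is a function of $B_{i-1}$,
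$$\mathbb E\langle F_t(u),x-u\rangle\ge\eta_i-\delta.$$
For $j>i$, both $u$ and $y_j$ are functions of $B_j$. Hence
$$\mathbb E\langle F_t(u),y_j-u\rangle=\mathbb E\langle F_{B_j}(u),y_j-u\rangle\le0.$$
Subtracting gives $\sum_{j>i}w_{ij}\,\mathbb E\langle F_t(u),\mathbb E_{i-1}y_j-y_j\rangle\ge\eta_i-\delta$.

Set $a_i=\mathbb E_{i-1}F_t(u)-F_t(u)$. For every $j$ we have $\mathbb E\langle a_i,y_j\rangle=\mathbb E\langle F_t(u),\mathbb E_{i-1}y_j-y_j\rangle$. This vanishes when $j<i$. □

**Theorem 3.** *On the team domain with $d\ge2$ and any $N$, Algorithm 2 with multiplicative weights and $D\ge2$ satisfies*
$$\frac{\mathrm{swap}_T^-}{T}\le\sqrt{\frac{2\ln d}{m}}+\frac{24\log_2d}{\ln D}+\frac4{\sqrt D}.$$
*Hence, for $\epsilon\le1/2$, $\exp(d^{O(1/\epsilon)})$ rounds suffice for $\mathrm{swap}_T^-\le\epsilon T$, and $\exp(d^{O(\epsilon^{-1}\log(1/\epsilon))})$ rounds suffice for $\mathrm{swap}_T\le\epsilon T$.*

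*Proof.* Apply Lemma 1 with $w_{ij}=1/(j-i)$. Writing $H_k$ for the $k$-th harmonic number, we obtain
$$\sum_iH_{D-i}\,(\eta_i-\delta)\le\mathbb E\sum_{i\ne j}\frac{\langle a_i,y_j\rangle}{j-i}.$$
Fix $t$ and one agent. That agent's parts of $a_1,\dots,a_D$ have $dD$ entries in total, each of size at most $2/N$. Its parts of $y_1,\dots,y_D$ are probability vectors. Apply Fact 2 to each action, and then Hölder's inequality across actions. The agent contributes at most
$$2\beta\cdot\frac2N(dD)^{1/\beta}\cdot D^{1/\beta'}=\frac{4\beta d^{1/\beta}D}{N}.$$
Take $\beta=2\log_2d$, sum over the agents, and let $\delta\to0$. This gives $\sum_iH_{D-i}\,\eta_i\le12D\log_2d$.

All but at most $2\sqrt D$ indices have $H_{D-i}\ge\frac12\ln D$, and the others have $\eta_i\le2$. The displayed bound now follows from (9). It is at most $\epsilon$ for $m=\lceil18\epsilon^{-2}\ln d\rceil$ and $D=\lceil d^{104/\epsilon}\rceil$. The claim for $\mathrm{swap}_T$ follows from (1). □

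For $d\ge4$ and small $\epsilon$, Theorems 1 and 3 show that the number of rounds for $\mathrm{swap}^-_T$ is $\exp(d^{\Theta(1/\epsilon)})$.

## 3.1 Existence of No-Swap-Regret Algorithms on Every Domain

Fact 2 used the geometry of the simplex. On a general domain, the existence of a no-regret learner already limits the length of a triangular pattern.

**Theorem 4.** *On any domain, suppose a deterministic learner $\mathcal A$ has regret at most $\epsilon M$ on $M$ linear losses from $\mathcal Z$. Then Algorithm 2 with $m=M$ and $D=\lceil2^{M+2}/\epsilon\rceil$ has $\mathrm{swap}^-_T\le6\epsilon T$ at $T=M^D$. For $\epsilon\le1/3$ it therefore has $\mathrm{swap}_T=O(\epsilon\log(1/\epsilon))\,T$.*

*Proof.* We show that fewer than $2^{M+1}-1$ indices have $\eta_i>4\epsilon$. Suppose otherwise, and arrange a set $I$ of $2^{M+1}-1$ such indices in a complete binary search tree. For each internal node $i$, let $w_{ij}$ be uniform over the leaves $j$ of its right subtree. Let all other weights be zero, and apply Lemma 1.

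Descend the tree using fair signs $\sigma_1,\dots,\sigma_M$ that are independent of $t$, moving right on $+1$. Let $i_1,\dots,i_M$ be the internal nodes visited, and let $j$ be the final leaf. Give $\mathcal A$ the losses $-\sigma_ka_{i_k}/2\in\mathcal Z$. Its expected loss is zero, because neither its $k$-th play nor $i_k$ depends on $\sigma_k$. Comparing with $y_j$ gives
$$\epsilon M\ge\frac12\sum_{k=1}^M\mathbb E\big[\sigma_k\langle a_{i_k},y_j\rangle\big].$$

Condition on $i_k=i$. After a left move we have $j<i$, so the expected inner product is zero. After a right move it is at least $\eta_i-\delta$. Hence $\epsilon\ge\frac14(\min_{i\in I}\eta_i-\delta)$, which is false for small $\delta$.

The average of the $\eta_i$ is therefore at most $4\epsilon+2^{M+2}/D\le5\epsilon$. Now apply (9) and (1). □

The double exponential cannot be avoided. Fix $\epsilon$ with $6\epsilon<1/768$. Every team domain satisfies the hypothesis with $M=\lceil2\epsilon^{-2}\ln d\rceil$. By Theorem 1 with $n=1$, the conclusion then requires $2^{\lfloor d/2\rfloor}=\exp\exp(\Omega(M))$ rounds as $d$ grows.

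# 4 Conclusion & Future Work

Monotone maps and convex losses have the same ordinary regret, and both admit vanishing swap regret whenever linear losses are learnable. The costs are very different. At fixed accuracy, passing from ordinary regret to swap regret has polynomial overhead in OCO and doubly exponential overhead in OMO.

Three questions remain open.

1. For $\mathrm{swap}_T$ on teams, our exponents of $d$ differ by a factor of $\log(1/\epsilon)$.
2. On a single simplex, we do not know whether some fixed accuracy requires $\exp(\Omega(d))$ rounds.
3. Our hard maps are bounded, but we do not control their Lipschitz constants. The rates for uniformly Lipschitz maps may be better.

We also note that Algorithm 2 evaluates gap functions exactly. It bounds the number of rounds and is not claimed to be computationally efficient.

# 5 Appendix

## 5.1 Proof of the Estimates (7)

We have $|\mathcal C|\le G2^{D+1}$, so $\ln(2|\mathcal C|)=O(D)$. By Hoeffding's inequality and a union bound, the signs fail to be good with probability at most $2|\mathcal C|^2\exp(-r\delta^2/2)$.

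For the second estimate, condition on the learner's randomness and on the signs in $K_{t-1}$. This fixes $p_t$. Fix $x\in\mathcal X$ and a group, and write $x_{i,l}=x_{i,(l,+)}-x_{i,(l,-)}$. For an unrevealed coordinate $c$ in bin $l$, the quantity $\rho_c(x)=\frac1r\sum_i\xi_{c,i}x_{i,l}$ is a weighted sum of independent signs. The sub-Gaussian maximal inequality bounds the expected maximum of $|\rho_c(x)|$ over these $c$ by
$$\frac1r\Big(2\ln(2|\mathcal C|)\sum_ix_{i,l}^2\Big)^{1/2}.$$
Since $\sum_{i,l}x_{i,l}^2\le r$, the Cauchy–Schwarz inequality over the $q$ bins of each group gives
$$\mathbb E\,\Lambda_{t-1}(x)\le G\sqrt{2q\ln(2|\mathcal C|)/r}.$$
By Markov's inequality, $\mathbb EL\le72\,TG\sqrt{2q\ln(2|\mathcal C|)/r}$. Both estimates in (7) hold when $r$ is a sufficiently large absolute constant times $G^4qD$. In Theorem 2 the same argument applies to $\Pi x$. □

## 5.2 Discretization Bound on the Simplex

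We use Blackwell's theorem [15] in the following form. Let $R$ be a bi-affine vector payoff on compact convex sets, with $\|R\|_2\le R_0$. Suppose every move of the adversary has a reply with $R\le0$ coordinatewise. Then the learner can keep the positive part of the average payoff at Euclidean norm at most $R_0/\sqrt T$.

For $\epsilon\le1$, let $P$ be an $\epsilon$-net of $\Delta_d$ in the $\ell_1$ norm, with $|P|\le(3/\epsilon)^d$. The monotone maps from $P$ to $[-1,1]^d$ form a compact convex set. For such a map $F$ and a distribution $p$ on $P$, define
$$R(p,F)_{x,u}=p(x)\big(\langle F(u),x-u\rangle-\epsilon\big),\qquad x,u\in P.$$
Then $\|R\|_2\le3\sqrt{|P|}$. Fact 1 gives a point $x\in\Delta_d$ with $\langle F(u),x-u\rangle\le0$ for all $u\in P$. Playing the nearest point of $P$ gives $R\le0$. By Blackwell's theorem, every swap function with values in $P$ contributes at most $\epsilon+3|P|/\sqrt T$ to $\mathrm{swap}_T^-/T$.

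For a general $u\in\Delta_d$, let $y\in P$ be nearest to $(x+u)/2$. Monotonicity gives
$$\langle F_t(y),x-y\rangle\ \ge\ \langle F_t(y),y-u\rangle-2\epsilon\ \ge\ \tfrac12\langle F_t(u),x-u\rangle-3\epsilon.$$
Hence $\mathrm{swap}_T^-\le10\epsilon T$ once $T\ge(3|P|/\epsilon)^2$. By (1), after rescaling $\epsilon$, average swap regret $\epsilon\le 1/2$ is achievable in $\epsilon^{-O(d)}$ rounds. □
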